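# The State Cost of Operator Conditioning: A Sharp Threshold for Replacing a Modulated Recurrence by a Frozen One

Claude

*Autonomous unpublished manuscript*

## Abstract

A State Space Model (SSM) can be conditioned by moving the eigenvalues of its recurrence, as MaRK does, or by changing only its read-in and read-out. We ask how many states the second mechanism needs in order to reproduce every Markov parameter sequence of the first, up to relative error $\epsilon$. For an arbitrary family of stable spectra, the answer is the area $S$ under the upper envelope of their group delays, up to an explicit error term. The threshold is sharp: slightly above $S$ the error is exponentially small, and slightly below $S$ it is exponentially close to one. For $n$ modes whose log-rates move by at most $\beta$, the worst-case threshold is $(1+2\beta/\pi)n$, which is $1.318n$ at MaRK's bound $\beta=1/2$. For modes sharing one range, the next term has exact order $n^{1/3}\log^{2/3}(1/\epsilon)$ when $e^{-n}\le\epsilon\le n^{-2}$. At vanishing error, no fixed filter bank improves the leading term. Attaining it requires complex eigenvalues, although all target eigenvalues are real. For real frozen eigenvalues the exact ratio at $\beta=1/2$ is $1.353\ldots$.

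## 1 Introduction

Conditioned SSMs produce a different memory kernel for each context. Two mechanisms can do this inside a linear layer. **Read-out Modulation** keeps the recurrence frozen and lets the context choose the read-in $\mathbf B$ and the read-out $\mathbf C$. **Recurrence Modulation** also lets the context move the eigenvalues. Omer, Wong and Zhao [1] implement the second mechanism in MaRK, where each log-rate of a pretrained diagonal recurrence moves by at most $\beta$. Their ablations show that, at a fixed state dimension, the loss increases when the recurrence is frozen. This suggests a quantitative question: **how many frozen states is the modulation worth?**

An exact replacement needs infinitely many states, because distinct exponentials are linearly independent. Approximate replacement is studied in the theory of fixed-pole bases [2, 3], which Tóth, Heuberger and Van den Hof [4] applied to Linear Parameter-Varying (LPV) systems. That theory fixes the target class and optimizes the decay of the error as the basis grows. Its bounds involve the residues or an analytic norm of the target. For $n$ modes these can exceed the norm of the kernel exponentially in $n$, so the bounds do not locate a threshold proportional to $n$.

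The closest sharp results that we know concern one repeated pole. The Fourier coefficients of the $n$-th power of a Blaschke factor with zero $a\in(0,1)$ cut off at index $n(1+a)/(1-a)$, with an Airy transition [5, 6]. In our setting this corresponds to a Laguerre basis with $e^\beta n$ states. Recent work on SSMs treats the conditioning of a given pole dictionary [7], pole placement for power-law targets [8], and the benefits of complex eigenvalues [9].

We optimize over all frozen recurrences and treat arbitrary families of target spectra. For bounded log-rate shifts, the optimal ratio is linear in $\beta$.

**Contributions.**

(i) **Envelope Law:** We prove matching non-asymptotic bounds on the number of frozen states (Proposition 4.1).

(ii) **State Cost of MaRK:** We obtain the ratio $1+2\beta/\pi$ and show that a single scalar schedule forces it (Proposition 4.2).

(iii) **Second-Order Term:** We show that the $n^{1/3}\log^{2/3}(1/\epsilon)$ correction cannot be improved (Proposition 4.3).

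(iv) **Other Frozen Architectures:** We extend the leading lower bound to all filter banks and find the exact ratio for real eigenvalues (Propositions 4.4 and 4.5).

## 2 Linear Parameter-Varying (LPV) Foundation

As in [1], the context $t$ is constant along the sequence. A scalar channel with $n$ modes then has the Markov parameter sequence
$$h_k(t)=\mathbf C(t)\bar{\mathbf A}(t)^k\mathbf B(t)=\sum_{i=1}^n r_i(t)\,a_i(t)^k,\qquad k\ge0 .$$
We measure kernels in $\ell^2$, the norm of the Markov Operator Error in [1], and we do not restrict the residues $r_i$.

A *spectrum* is a nonempty finite multiset $a=(a_1,\dots,a_n)$ in the unit disc $\mathbb D$ that is closed under conjugation. Let $\mathcal K_a$ be the space of real sequences with generating function $p(z)/\prod_i(1-a_iz)$, where $\deg p<n$. For distinct $a_i$ these are exactly the kernels above, and repeated eigenvalues give their limits.

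Let $\mathcal A$ be a family of spectra of bounded size. For $F\in\mathbb R^{m\times m}$, let $\mathcal V_F$ be the set of square-summable sequences $(\mathbf CF^k\mathbf B)_{k\ge0}$ with arbitrary real $\mathbf B,\mathbf C$. The **state cost** $m_{\mathcal A}(\epsilon)$ is the least $m$ for which some $F$ satisfies
$$\operatorname{dist}(h,\mathcal V_F)\le\epsilon\|h\|_2\qquad\text{for all }a\in\mathcal A,\ h\in\mathcal K_a. \tag{1}$$

### 2.1 The Group-Delay Envelope

Define
$$S(\mathcal A)=\frac1{2\pi}\int_0^{2\pi}\ \sup_{a\in\mathcal A}\ \sum_i\frac{1-|a_i|^2}{|e^{i\omega}-a_i|^2}\,d\omega . \tag{2}$$
The sum is the group delay of the all-pass filter with poles $a$. A single spectrum has $S=n$.

Fix a compact connected set $E\subset\mathbb D$, symmetric under conjugation, that contains all eigenvalues in $\mathcal A$. Put $L=1+\operatorname{cap}E$. Here $\operatorname{cap}E$ is the infimum of $\int_{\mathbb D}|\nabla f|^2$ over functions equal to $1$ on $E$ and $0$ on the circle.

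### 2.2 Log-Space Coordinates

For a real eigenvalue write $\lambda=\log\frac{1+a}{1-a}$. On the upper half circle write $u=\log\cot(\omega/2)$. A summand of (2), multiplied by $|d\omega|$, becomes $\operatorname{sech}(u-\lambda)\,|du|$. For real spectra we therefore have
$$S(\mathcal A)=\frac1\pi\int_{\mathbb R}\ \sup_{a\in\mathcal A}\ \sum_i\operatorname{sech}(u-\lambda_i)\,du . \tag{3}$$

If all $\lambda_i$ lie in an interval $I$, we may take $L\le C(1+|I|)$. To see this, map the strip $|v|<\pi/2$ onto $\mathbb D$ by $\tanh((u+iv)/2)$ and use the test function $(1-2|v|/\pi)(1-\operatorname{dist}(u,I))_+$. Throughout, $C$ and $c$ denote positive constants, absolute unless stated otherwise.

## 3 Method

**Placing the Frozen Eigenvalues:** Let $\Phi_a$ and $\Theta$ be the Blaschke products whose zeros are the target and frozen eigenvalues. The error in (1) is small if $|\Theta/\Phi_a|$ is small on a suitable contour around $E$. We construct one superharmonic function that dominates all the potentials $-\log|\Phi_a|$ on a contour near the unit circle. Its Riesz mass is only slightly larger than $S$. We sweep that mass onto a curve and put one frozen eigenvalue in each piece of unit mass.

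**Testing a Frozen Recurrence:** Any error smaller than one forces the phase of $\Theta$ to keep pace with the phase of $\Phi_a$ on every short arc, up to a bounded loss. On each arc we choose the context with the largest group delay. The total phase of $\Theta$ is at most $2\pi m$, so integration yields (2).

## 4 Results and Analysis

### 4.1 The Envelope Law

**Proposition 4.1 (Envelope law).** *Let $0<\epsilon<1$, $S=S(\mathcal A)$ and $\Lambda=L\log\frac1{\epsilon(1-\epsilon)}$. Then*
$$S-CS^{1/3}\Lambda^{2/3}\ \le\ m_{\mathcal A}(\epsilon)\ \le\ S+C\min\big\{S^{1/3}\Lambda^{2/3}+L\Lambda,\ \ S^{3/5}\Lambda^{2/5}+\Lambda\big\}.$$
*The upper bound is achieved by a stable $F$ made of $2\times2$ damped rotations, with a fixed read-in. In particular, $m_{\mathcal A}(\epsilon)/S\to1$ whenever $\Lambda/S\to0$.*

*Proof sketch.* Carry out either argument of §3 at distance $\eta$ from the circle. The potential agrees with its linearization, the group delay, up to relative error $O(\eta^2)$. This costs $S\eta^2$ states. Localization costs $\Lambda/\eta$ states, and we balance the two. Appendices B.1–B.3 give the full proof. ∎

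**Analysis of the Threshold.** Fix $\theta\in(0,1)$ and let $S/L$ be large. Then $(1+\theta)S$ states achieve error $e^{-c_\theta S/L}$. Every recurrence with at most $(1-\theta)S$ states has error at least $1-e^{-c_\theta S/L}$, so some admissible kernel is almost orthogonal to everything it can produce.

### 4.2 The State Cost of MaRK

MaRK has eigenvalues $a_i=\exp(-\gamma_ie^{\delta_i})$. Here $\gamma_i=\Delta_i\exp(A_{\log,i})$ comes from the backbone, and $|\delta_i|\le\beta$. Its Affine Quadratic Stability margin is $\varepsilon_{\rm AQS}=1-\max a_i^2$, with the maximum over all modes and shifts.

**Proposition 4.2 (Exchange rate).** *Fix $\beta>0$, and let $\mathcal A$ consist of all these spectra. Then*
$$S(\mathcal A)=n+\frac1\pi\sum_{i=1}^n\int_{-\beta}^{\beta}\frac{\gamma_ie^\delta}{\sinh(\gamma_ie^\delta)}\,d\delta .$$
*If $\log(4/\varepsilon_{\rm AQS})\log\frac1{\epsilon(1-\epsilon)}=o(n)$, then*
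$$m_{\mathcal A}(\epsilon)=S(\mathcal A)+o(n)\le\Big(1+\frac{2\beta}\pi+o(1)\Big)n,$$
*with equality for slow backbones, meaning $\max_i\gamma_i\to0$. A monotone one-parameter schedule of shifts has the same asymptotic cost.*

*Proof.* We have $\lambda_i=\log\coth(\gamma_ie^{\delta_i}/2)$. It ranges over an interval $I_i$ whose length is the displayed integral. The supremum in (3) equals $\sum_i\operatorname{sech}(\operatorname{dist}(u,I_i))$, which has integral $\sum_i(\pi+|I_i|)$.

All the intervals lie in $[0,\log(4/\varepsilon_{\rm AQS})]$, so Proposition 4.1 applies with $\Lambda=o(n)$. The last bound and its equality case follow because $x/\sinh x\le1$, with limit $1$ at zero.

Finally, let $\lambda_i(t)$ be the point of $I_i$ nearest to $t$. This schedule attains the supremum at $u=t$, so it has the same envelope. ∎

The approximation error is continuous in the spectrum. The cost of $\mathcal A$ is therefore unchanged if we keep only distinct eigenvalues and the open range of the $\tanh$ gate.

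**Remark (Parameter Counting).** These kernels have $2n$ free parameters. For $\beta<\pi/2$ and bounded $L$, they nevertheless lie within exponentially small relative error of one linear space of dimension less than $2n$.

**Remark (Shared vs. Per-Mode Shifts).** Suppose $\lambda_i=\lambda_0+iw/n+\delta$, with one common shift $|\delta|\le\beta$. This models a step size shared by slow modes spread over a log-range $w$. Since $\log\operatorname{sech}$ is $1$-Lipschitz, comparing the sum in (3) with an integral gives $S\le e^{w/n}(1+2\beta/w)n$. For $1\ll w\ll n$ and fixed $\epsilon$, a shared shift is thus worth only $o(n)$ extra states. Per-mode shifts are worth $(2\beta/\pi+o(1))n$.

### 4.3 The Second-Order Term

Let $\mathcal A_{n,\beta}$ consist of all real spectra of size $n$ whose $\lambda_i$ lie in a given interval of length $2\beta$. Its cost does not depend on the position of the interval (Appendix B.1), and $S=(1+2\beta/\pi)n$.

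**Proposition 4.3 (Exact order of the correction).** *Fix $\beta>0$. For all large $n$ and all $e^{-n}\le\epsilon\le n^{-2}$,*
$$c_\beta\, n^{1/3}\log^{2/3}\frac1\epsilon\ \le\ m_{\mathcal A_{n,\beta}}(\epsilon)-\Big(1+\frac{2\beta}\pi\Big)n\ \le\ C_\beta\, n^{1/3}\log^{2/3}\frac1\epsilon .$$

*Proof sketch.* A recurrence that is this accurate on $n$ modes also has error at most $1/2$ on $n+k$ coinciding modes in the middle of the interval, where $k\asymp n^{1/3}\log^{2/3}(1/\epsilon)$. We apply Proposition 4.1 to the enlarged family. See Appendix B.4. ∎

### 4.4 Other Frozen Architectures

**Proposition 4.4 (Arbitrary filter banks).** *Suppose (1) holds with $\mathcal V_F$ replaced by any $m$-dimensional subspace of $\ell^2$. Then $m\ge(1-\epsilon^2-o(1))S$ as $L/S\to0$.*

**Proposition 4.5 (Real frozen eigenvalues).** *Fix $0<\beta<0.9$ and $0<\epsilon<1$, and require $F$ to have real eigenvalues. The cost of $\mathcal A_{n,\beta}$ is then $(M(\beta)+o(1))n$, where*
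$$M(\beta)=\max_{u>0}\frac{2\tanh u}{\cosh(u-\beta)} .$$
*A diagonal $F$ attains it. The same number of states suffices for every backbone in Proposition 4.2 for which $w=\log(4/\varepsilon_{\rm AQS})$ satisfies $w\log w=o(n)$.*

*Proof sketch.* Proposition 4.4 replaces the phase comparison by a localized trace estimate. Proposition 4.5 solves a linear program, which is to dominate the envelope by a positive mixture of translates of $\operatorname{sech}$ with least mass. See Appendices B.5 and B.6. ∎

**Table 1:** Frozen states needed per modulated state for $\mathcal A_{n,\beta}$, as $n\to\infty$ and then $\epsilon\to0$.

| Frozen architecture | Exact ratio | $\beta=1/2$ |
|---|---|---|
| One repeated real eigenvalue (Laguerre, cf. [5, 6]) | $e^\beta$ | 1.649 |
| Real eigenvalues, $\beta<0.9$ | $M(\beta)$ | 1.354 |
| Damped rotations | $1+2\beta/\pi$ | **1.318** |
| Any fixed filter bank | $1+2\beta/\pi$ | **1.318** |

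## 5 Conclusion

The group-delay envelope determines how many frozen states replace a modulated recurrence. For MaRK's bounded shifts, the asymptotic price is at most $2\beta/\pi$ extra states per mode, and slow backbones require all of it. The stability margin enters only through its logarithm, in lower-order terms. This suggests comparing recurrence modulation at $\beta=1/2$ with a redesigned frozen recurrence that is about one third wider.

## A Discussions

### A.1 Scope of Contribution

Several tools are classical. The description of fixed-pole models by Blaschke products is standard [3, 7], and the error formula is Sarason's [10]. Placing poles by discretizing a potential goes back to Walsh [11]. Comparing the phases of inner functions underlies the theory of Toeplitz kernels [12], and Appendix B.5 follows Landau's trace method [13].

To our knowledge, the envelope law, the constants $1+2\beta/\pi$ and $M(\beta)$, and the second-order lower bound over all recurrences are new.

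### A.2 Limitations and Future Directions

The results concern one linear channel whose context and step sizes are constant along the sequence. The frozen recurrence is designed for the family and generally differs from the backbone. The constants in the error terms are not optimized, and those terms may dominate at small $n$. We make no claim about training or language-model loss.

The error is relative and the residues are unrestricted. The lower bounds may therefore use kernels with strong cancellation between modes, and absolute error with bounded residues can be much cheaper. Likewise, the read-out may be large in block-diagonal coordinates. In an orthonormal realization of the same recurrence, its norm is at most $\|h\|_2$.

We do not determine the constant in Proposition 4.3 or the real-eigenvalue ratio for large $\beta$.

## B Proofs

### B.1 Preliminaries

Identify sequences with their generating functions in the Hardy space $H^2$. Write
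$$b_a(z)=\frac{z-a}{1-\bar az},\qquad \Phi_a=\prod_ib_{a_i},\qquad g(z,a)=-\log|b_a(z)| .$$
For a finite Blaschke product $\Phi$, let $P_\Phi$ be the orthogonal projection onto $K_\Phi=H^2\ominus\Phi H^2$. The complexification of $\mathcal K_a$ is $K_{\Phi_a}$.

Given $F$, let $\Theta$ have as zeros the eigenvalues of $F$ in $\mathbb D$, with multiplicity. We have $\mathbf C(I-zF)^{-1}\mathbf B=p(z)/\det(I-zF)$ with $\deg p<m$. Membership in $H^2$ forces the unstable factors to cancel, so $\mathcal V_F\subset K_\Theta$. If $F$ is stable with distinct eigenvalues, one cyclic vector $\mathbf B$ already gives all real elements of $K_\Theta$.

Complexification preserves the norm of a real Hilbert space operator. The relevant error is therefore
$$e(\Theta,\Phi):=\|(I-P_\Theta)P_\Phi\|=\sup_{\|f\|_{H^2}\le1}\|P_\Phi(\Theta f)\|=\min_{h\in H^\infty}\|\Theta-\Phi h\|_\infty . \tag{4}$$
The last equality is Sarason's theorem [10].

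For a real automorphism $b=b_a$, the unitary map $f\mapsto\sqrt{b'}\,f\circ b$ sends $K_\Phi$ to $K_{\Phi\circ b}$. It preserves errors, $S$ and capacity, and it translates the coordinate $\lambda$. Since $E$ meets the real axis, we may assume $0\in E$.

**Collar coordinates.** Fill the holes of $E$, and replace it by a small disc if it is a point. There is a conformal map $\zeta$ from the cylinder $\{x+iy:0<y<1\}$, of circumference $\operatorname{cap}E$, onto $\mathbb D\setminus E$. We take $y=0$ to correspond to the unit circle.

Adding $\{y\ge y_0\}$ to $E$ divides its capacity by $y_0$. After changing $L$ by a bounded factor, we may thus assume that the circumference is an integer $L\ge10$. By reflection, $\zeta$ extends univalently to $|y|<1$. It has no pole there, because $0\in E$.

We identify points with their coordinates. The curve $\Gamma_\sigma=\{y=\sigma\}$ is symmetric under conjugation. Put
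$$U_a=-\log|\Phi_a|,\qquad \tau_a(x)=\partial_yU_a(x,0)=\partial_x\arg\Phi_a(x,0),$$
and let $U=\sup_aU_a$ and $\tau=\sup_a\tau_a$. Then $\int_0^L\tau\,dx=2\pi S$. Define $\tau_\Theta$ in the same way.

**Lemma B.1 (Linearization).** *For $0\le y\le1/2$,*
$$\tfrac12y\tau_a\le U_a\le2y\tau_a,\qquad |U_a-y\tau_a|\le Cy^3\tau_a,\qquad |\tau_a'|+|\tau_a''|\le C\tau_a .$$
*In particular, $\log\tau$ is $C$-Lipschitz.*

*Proof.* The function $U_a$ is positive, periodic and harmonic in $0<y<1$, and it vanishes on $y=0$. By the Herglotz representation for the strip, it is a positive mixture of horizontal translates of
$$\frac{\sin\pi y}{\cosh\pi x+\cos\pi y}=y\cdot\frac{\pi}{\cosh\pi x+1}\cdot\left[\frac{\sin\pi y}{\pi y}\,\frac{\cosh\pi x+1}{\cosh\pi x+\cos\pi y}\right].$$
The bracket lies in $[2/\pi,2]$ and equals $1+O(y^2)$ uniformly in $x$. The first two derivatives of $1/(\cosh\pi x+1)$ are bounded by a multiple of the function. These inequalities pass to positive mixtures. ∎

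**Lemma B.2 (Level curves).** *Let $0<\sigma\le1/2$.*

*(a) For $z\in\Gamma_{\sigma/2}$, the total variation of $g(z,\cdot)$ along $\Gamma_\sigma$ is at most $C$.*

*(b) $e(\Theta,\Phi_a)\le C\max_{\Gamma_\sigma}|\Theta/\Phi_a|$.*

*Proof.* Koebe's distortion theorem gives $|\zeta'(x+iy)|\asymp|\zeta'(x)|$ for $|y|\le1/2$. Together with the one-quarter theorem, it gives
$$1-|\zeta(x+i\sigma)|\ \asymp\ |\zeta(x+i\sigma)-\zeta(x)|\ \asymp\ \sigma|\zeta'(x)| .$$
So $\zeta(x+i\sigma)$ lies in a Stolz region of fixed aperture at $\zeta(x)$. The nontangential maximal theorem for $H^1$ yields
$$\int_{\Gamma_\sigma}|f|\,|dz|\le C\|f\|_{H^1}. \tag{5}$$

(a) The one-quarter theorem also gives $\operatorname{dist}(z,\Gamma_\sigma)\ge c(1-|z|)$. Hence $|b_z|\ge c$ on $\Gamma_\sigma$. By (5), the variation is at most $\int_{\Gamma_\sigma}|b_z'/b_z|\le C\|b_z'\|_{H^1}=C$.

(b) If $f_1\in K_{\Phi_a}$, then $\bar f_1=z\tilde f_1/\Phi_a$ on the circle, where $\tilde f_1\in H^2$ has the same norm as $f_1$. Thus for $f\in H^2$,
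$$\langle\Theta f,f_1\rangle=\frac1{2\pi i}\oint\frac{\Theta}{\Phi_a}\,f\tilde f_1\,dz .$$
Move the contour to $\Gamma_\sigma$ and apply (5) and (4). ∎

**Lemma B.3 (Harmonic extension of the envelope).** *Let $H$ be harmonic in $\mathbb D$ with boundary value $\tau(x)$ at $\zeta(x)$. For $0<y\le1/2$,*
$$c\,\tau(x)\le H(x,y)\le C(1+Ly)\,\tau(x),\qquad\int_0^LH(x,y)\,dx=2\pi S .$$

*Proof.* In the strip, the harmonic measure of $[x-1,x+1]$ seen from $(x,y)$ is at least $c$. Since $\log\tau$ is Lipschitz, the lower bound follows. The integral is constant in $y$ because $H$ has zero flux through $\Gamma_y$.

For the upper bound, cut the circle into $L$ arcs of unit $x$-length. Let $x_j$ be their centres and $\omega_j$ their harmonic measures in $\mathbb D$. Then $H\le C\sum_j\tau(x_j)\omega_j$.

Let $Q_j=\{|x-x_j|\le2,\ 0\le y\le1/2\}$. On $\partial Q_j\cap\mathbb D$ we have $\omega_j\le Cy$. This is trivial on the top side. On the vertical sides it follows by reflection and a gradient estimate, since $\omega_j$ is bounded and vanishes on the nearby part of the circle.

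Choose $a$ with $\tau_a(x_j)\ge\tau(x_j)/2$. Lemma B.1 gives $\tau(x_j)\omega_j\le CU_a$ on $\partial Q_j\cap\mathbb D$. Since $U_a$ is superharmonic and both sides vanish on the rest of the circle, the inequality holds throughout $\mathbb D\setminus Q_j$.

Consequently, each $j$ with $(x,y)\notin Q_j$ contributes at most $Cy\tau(x)$. There are at most five other indices, and each contributes at most $C\tau(x)$. ∎

### B.2 Proof of the Upper Bound in Proposition 4.1

Fix $0<\sigma<\eta\le1/2$.

**A common majorant.** By Lemmas B.1 and B.3, there is an absolute $C_1$ such that $V_2=C_1\sigma H$ satisfies $V_2\ge U$ on $\Gamma_\sigma$. Let $V_1$ be harmonic in $0<y<\eta$, with boundary values $0$ on the circle and $\max(U,V_2)$ on $\Gamma_\eta$. These data are continuous by Harnack's inequality. The maximum principle gives $V_1\ge U_a$ in this layer for every $a$.

Put $V=\min(V_1,V_2)$ in the layer and $V=V_2$ elsewhere. Since $V_1\ge V_2$ on $\Gamma_\eta$, the function $V$ is continuous, nonnegative and superharmonic in $\mathbb D$. It dominates $U$ on $\Gamma_\sigma$. The horizontal mean of $V_1$ is linear in $y$, so
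$$\frac1{2\pi\sigma}\int_0^LV(x,\sigma)\,dx\ \le\ S^*:=\frac1{2\pi\eta}\int_0^L\max(U,V_2)(x,\eta)\,dx .$$

**Sweeping.** For $r>0$, let $G$ be harmonic off $\Gamma_\sigma$, equal to $V+r$ on $\Gamma_\sigma$, and zero on the circle. Then $G\le V+r$, with equality on $\Gamma_\sigma$, so $G$ is superharmonic. Hence $G=\int g(\cdot,z')\,d\mu(z')$ for a positive measure $\mu$ on $\Gamma_\sigma$.

The measure is symmetric under conjugation, and it has no atoms because $G$ is bounded. Computing the flux gives
$$\mu(\Gamma_\sigma)=\frac1{2\pi\sigma}\int_0^LG(x,\sigma)\,dx\le S^*+\frac{Lr}{2\pi\sigma}.$$
By the maximum principle, $G\ge U_a+ry/\sigma$ for $0\le y\le\sigma$.

**Discretization.** Let $C_2$ be a large constant. Take the least $r\ge2\log(1/\epsilon)+C_2$ for which the mass of $\mu$ is an even integer $m$. Cut $\Gamma_\sigma$ into $m$ arcs of unit mass, starting from a real point. Choose one interior point $z_j$ in each arc, symmetrically under conjugation. These points are distinct and nonreal. Put $\Theta=\prod_jb_{z_j}$.

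For $z\in\Gamma_{\sigma/2}$, the difference $|\sum_jg(z,z_j)-G(z)|$ is at most the sum of the oscillations of $g(z,\cdot)$ over the arcs. By Lemma B.2(a), this is at most $C$. Therefore $|\Theta/\Phi_a|\le Ce^{-r/2}$ on $\Gamma_{\sigma/2}$.

If $C_2$ is large enough, Lemma B.2(b) gives $e(\Theta,\Phi_a)\le\epsilon$ for all $a$. Let $F$ be the direct sum of the damped rotations with eigenvalues $z_j,\bar z_j$. Its size satisfies
$$m\le S^*+C\Lambda/\sigma .$$

**Choice of parameters.** First take $\eta=\min\{1/L,(\Lambda/S)^{1/3}\}$ and $\sigma=c\eta$. For small $c$, Lemma B.3 gives $V_2\le\eta\tau/2\le U$ on $\Gamma_\eta$. Lemma B.1 then gives $S^*\le S(1+C\eta^2)$, which proves the first bound.

Next take $\eta=\min\{1/2,(\Lambda/S)^{1/5}\}$ and $\sigma=\eta^3$. Bounding the maximum by the sum gives $S^*\le S(1+C\eta^2+C_1\sigma/\eta)$, which proves the second. ∎

### B.3 Proof of the Lower Bound in Proposition 4.1

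Put $T=\log\frac1{\epsilon(1-\epsilon)}$, and suppose that $e(\Theta,\Phi_a)\le\epsilon$. By (4), some $h\in H^\infty$ is within $\epsilon$ of the continuous unimodular function $\Theta/\Phi_a$ on the circle. Replace $h$ by $h(\rho z)$ with $\rho$ close to $1$. Then $h$ is analytic on the closed disc, and the distance is at most $(1+\epsilon)/2$.

Factor $h=\Phi_1O$, where $\Phi_1$ is a finite Blaschke product and $O$ has no zeros in the closed disc. On the circle $(1-\epsilon)/2\le|O|\le2$, so $|\log|O||\le CT$ throughout $\mathbb D$. The function $v=\arg(\Theta/(\Phi_ah))$ has a smooth branch on the circle with $|v|<\pi/2$. The phase of $\Phi_1$ is nondecreasing, so the Cauchy–Riemann equations give
$$\tau_\Theta-\tau_a\ \ge\ -\partial_y\log|O|+v' . \tag{6}$$

Fix a smooth, real, even $\phi$ supported in $[-1,1]$, with $\phi(0)=1$ and $\int\phi^2=1$. For $\eta\le1/2$, put
$$\phi_s(x)=\phi\big((x-s)/\eta\big),\qquad\Psi(x,y)=\phi_s(x)^2\,\phi(y/\eta)^2 .$$
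Then $\partial_y\Psi=0$ on $y=0$, and $\iint|\nabla^2\Psi|\le C$. Green's identity gives
$$\Big|\int\phi_s^2\,\partial_y\log|O|\,dx\Big|=\Big|\iint\log|O|\ \nabla^2\Psi\,dx\,dy\Big|\le CT .$$
Integration by parts gives $|\int\phi_s^2v'|\le C$. Since $\phi$ is even, Lemma B.1 and Taylor's formula give
$$\int\phi_s^2\tau_a\ge\eta\,(1-C\eta^2)_+\,\tau_a(s). \tag{7}$$

Integrate (6) against $\phi_s^2$ and take the supremum over $a$:
$$\int\phi_s^2\tau_\Theta\ \ge\ \eta\,(1-C\eta^2)_+\,\tau(s)-CT . \tag{8}$$
Now integrate over $s\in[0,L]$. Since $\int\tau_\Theta\le2\pi m$, we obtain $m\ge S-CS\eta^2-C\Lambda/\eta$. If $\Lambda\le S/8$, take $\eta=(\Lambda/S)^{1/3}$. Otherwise the claimed bound is trivial. ∎

### B.4 Proof of Proposition 4.3

Constants in this subsection may depend on $\beta$. The upper bound follows from Proposition 4.1, since $L\le C$ and $\log(1/\epsilon)\le n$.

For the lower bound, centre the interval at $0$ and let $\Theta$ have error at most $\epsilon$. Put
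$$k=\lfloor c_0n^{1/3}\log^{2/3}(1/\epsilon)\rfloor$$
with $c_0$ small. Then $k\le n$ and $k^3/n\to\infty$.

The maps $f\mapsto\sqrt{b_a'}\,f\circ b_a$, with $a=\tanh(\lambda/2)$, form a unitary group $e^{i\lambda J}$. It sends the polynomials of degree less than $N$ onto $K_{b_a^N}$. Differentiating at $\lambda=0$ in the orthonormal basis $e_j=(-iz)^j$ gives
$$Je_j=\tfrac12\big((j+1)e_{j+1}+je_{j-1}\big). \tag{9}$$
Let $p$ be a polynomial of unit norm and degree less than $n+k$. All estimates below are uniform in $p$.

**Spectral localization.** The compression of $J$ to degrees less than $n+2k$ has norm at most $n+2k$. Polynomials in $J$ of degree at most $k$ act on $p$ as they do in this compression. So the Chebyshev polynomial $T_k$ satisfies $\|T_k(J/(n+2k))p\|\le1$.

Put $R=n+3k$. Since $T_k(1+x)\ge k^2x$ for $x\ge0$, the spectral part of $p$ outside $[-R,R]$ has norm at most $3n/k^3=o(1)$.

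Let $q=k+2$ and $\ell=4q/\beta$. Consider the probability density proportional to $(\sin(\xi/\ell)/(\xi/\ell))^{2q}$. Its Fourier transform is supported in $[-\beta/2,\beta/2]$. Its normalizing integral is at least $c\ell/\sqrt q$. Hence, for $v\ge1$ and large $q$, its mass outside $[-v\ell,v\ell]$ is at most $v^{1-2q}$.

Let $\chi$ be the convolution of this density with the indicator of $[-R-2\ell,R+2\ell]$. Then
$$\|p-\chi(J)p\|=o(1),\qquad 0\le\chi(\xi)\le v(\xi)^{-2k-3},$$
where $v(\xi)=\max\{1,(|\xi|-R)/\ell-2\}$.

**Lowering the degree.** For $n\le j<n+k$, equation (9) gives $e_j=X_j(J)e_{n-1}+Y_j(J)e_{n-2}$. The polynomials $X_j(\xi)$ and $Y_j(\xi)$ are entries of a product of at most $k$ matrices
$$\begin{pmatrix}2\xi/(l+1)&-l/(l+1)\\1&0\end{pmatrix},\qquad n-1\le l<n+k .$$
We have $|\xi|\le n+Cv(\xi)k$. So each matrix is within $d=Cv(\xi)k/n$ of $Z=\begin{pmatrix}2\theta&-1\\1&0\end{pmatrix}$, where $\theta$ is the point of $[-1,1]$ nearest to $\xi/n$.

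The entries of $Z^l$ are Chebyshev polynomials of the second kind, up to sign, so $\|Z^l\|\le C(l+1)$. Define
$$|\mathbf x|_*=\sup_{l\ge0}(1+\sqrt d)^{-l}|Z^l\mathbf x| .$$
Then $|\mathbf x|\le|\mathbf x|_*\le C(1+d^{-1/2})|\mathbf x|$ and $\|Z\|_*\le1+\sqrt d$. Each factor in the product therefore has $*$-norm at most $(1+C\sqrt d)^2$. It follows that
$$|X_j(\xi)|+|Y_j(\xi)|\le C\sqrt n\,v(\xi)^k\,D,\qquad D=\exp(Ck^{3/2}n^{-1/2}).$$

The functions $\chi$, $\chi X_j$ and $\chi Y_j$ are thus integrable and have $L^2(\mathbb R)$ norm at most $CnD$. Their Fourier transforms are supported in $[-\beta/2,\beta/2]$, and so have $L^1$ norm at most $CnD$. Separate $p$ into its part of degree less than $n$ and its top $k$ terms. Fourier inversion gives
$$\chi(J)p=\int_{-\beta/2}^{\beta/2}e^{i\lambda J}p_\lambda\,d\lambda,\qquad\deg p_\lambda<n,\qquad\int\|p_\lambda\|\,d\lambda\le Cn^{3/2}D .$$

**Enlarging the family.** For $|\lambda'|\le\beta/2$, each $e^{i(\lambda+\lambda')J}p_\lambda$ lies in some $K_{\Phi_a}$ with $a\in\mathcal A_{n,\beta}$. Hence
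$$\operatorname{dist}(e^{i\lambda'J}p,K_\Theta)\le o(1)+C\epsilon n^{3/2}D .$$
Choose $c_0$ so that $D\le\epsilon^{-1/8}$. Since $n^{3/2}\le\epsilon^{-3/4}$, the right side is at most $1/2$ for large $n$.

Add to $\mathcal A_{n,\beta}$ the spectra made of $n+k$ copies of one $\lambda'\in[-\beta/2,\beta/2]$. On the new family, $\Theta$ has error at most $1/2$. The envelope in (3) rises by $k$ on $[-\beta/2,\beta/2]$, so the new area lies between $S+\beta k/\pi$ and $2S$. Proposition 4.1 gives $m\ge S+\beta k/\pi-Cn^{1/3}$. This proves the claim, because $k/n^{1/3}\to\infty$. ∎

### B.5 Proof of Proposition 4.4

Work in $L^2$ of the circle. Let $\Pi$ project onto the complexified subspace and let $P=P_{\Phi_a}$. The hypothesis says that $P\Pi P\succeq(1-\epsilon^2)P$.

Let $M_s$ be multiplication by the function $\phi_s$ of B.3, and let $P_+$ project onto $H^2$. The squared Hilbert–Schmidt norm of $[P_+,M_s]$ is $\sum_j|j||\hat\phi_s(j)|^2$. By Dirichlet's principle, this is bounded by the energy of $\phi_s(x)\phi(y/\eta)$, which is a constant.

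Since $P=P_+-\Phi_aP_+\bar\Phi_a$, we also have $\|[P,M_s]\|_{HS}\le C$. Therefore
$$\|M_s\Pi\|_{HS}\ge\|PM_s\Pi\|_{HS}\ge\|M_sP\Pi\|_{HS}-C\ge\sqrt{1-\epsilon^2}\,\|M_sP\|_{HS}-C .$$

On the circle, the diagonal of the reproducing kernel of $K_{\Phi_a}$ equals $|\Phi_a'|$. So $\|M_sP\|_{HS}^2=\frac1{2\pi}\int\phi_s^2\tau_a$. Also $\int_0^L\|M_s\Pi\|_{HS}^2\,ds=\eta m$.

Apply (7), take the supremum over $a$, and take $L^2$ norms in $s$. This gives
$$\sqrt m+C\sqrt{L/\eta}\ \ge\ \sqrt{(1-\epsilon^2)(1-C\eta^2)_+\,S}.$$
The choice $\eta=(L/S)^{1/5}$ finishes the proof. ∎

### B.6 Proof of Proposition 4.5

For $u>0$, the arithmetic–geometric mean inequality gives
$$\operatorname{sech}(u-v)+\operatorname{sech}(u+v)=\frac{2\cosh u\cosh v}{\sinh^2u+\cosh^2v}\le\coth u, \tag{10}$$
with equality when $\cosh v=\sinh u$.

The maximizer $u_0$ defining $M=M(\beta)$ is the unique positive solution of $\tanh(u_0-\beta)=1/(\sinh u_0\cosh u_0)$. The number $s=\sinh u_0$ increases with $\beta$. It equals $1$ at $\beta=0$ and $1.6$ at $\beta=0.904\ldots$. Substitution gives
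$$M^2-s^2=-\frac{(s^2-1)(s^4-s^2-4)}{(1+s^2)^2},$$
so $M\ge s$ in our range.

**Lower bound.** Let $v_j$ be the $\lambda$-coordinates of the zeros of $\Theta$. We may assume $m\le Mn$. The functions $n^{-1}\sum_j\operatorname{sech}(u-v_j)$ are then uniformly Lipschitz. The set $E$ is fixed, so we can divide (8) by $\eta n$, let $n\to\infty$, and then let $\eta\to0$. This gives
$$\sum_j\operatorname{sech}(\pm u_0-v_j)\ge n\operatorname{sech}(u_0-\beta)-o(n).$$
Adding the two inequalities and using (10) gives $m\ge(M-o(1))n$.

**An optimal mixture.** Choose $v_0$ with $\cosh v_0=s$, and put
$$Q(u)=\frac M2\big(\operatorname{sech}(u-v_0)+\operatorname{sech}(u+v_0)\big)=\frac{Ms\cosh u}{\sinh^2u+s^2}.$$
For $u>0$, both $Q(u)$ and $\operatorname{sech}(u-\beta)$ lie below $\frac M2\coth u$, and both touch it at $u_0$. So
$$Ms\cosh u\cosh(u-\beta)-\sinh^2u-s^2$$
has a double zero at $u_0$. It lies in the span of $1$ and $e^{\pm2u}$, and is therefore a multiple of $\sinh^2(u-u_0)$. The multiple is positive, because $Q(-u_0)=\operatorname{sech}(u_0-\beta)>\operatorname{sech}(u_0+\beta)$. Hence $Q(u)\ge\operatorname{sech}(u-\beta)$ for all $u$.

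The condition $Q(u)\ge1$ is a concave quadratic inequality in $\cosh u$. It holds at $u=\beta$, and it holds at $u=0$ because $M\ge s$. It therefore holds on $[-\beta,\beta]$. Since $Q$ is even, $nQ$ dominates the whole envelope.

**Upper bound.** Fix $\theta>0$. Give $\Theta$ exactly $k$ zeros at each of $\lambda=\pm v_0$, where $2k\ge(1+\theta)Mn$. Then $\tau_\Theta\ge(1+\theta)\tau_a$ for every $a$.

Enlarge $E$ to contain these zeros. Lemma B.1, applied to both products, gives $|\Theta/\Phi_a|\le e^{-ck}$ on some $\Gamma_\sigma$, where $c$ and $\sigma$ depend only on $\beta$ and $\theta$. By Lemma B.2(b), the error is at most $Ce^{-ck}$. An arbitrarily small real perturbation makes the zeros distinct, so $F$ can be diagonal. Letting $\theta\to0$ gives the ratio $M$.

For a general backbone, divide the modes into $O(w/\theta)$ groups, so that the intervals $I_i$ in each group lie in one interval of length $2(\beta+\theta)$. Apply the construction to each group, with $O(\log w)$ additional zeros, so that the errors $\epsilon_j$ sum to at most $\epsilon/2$. By (4), the product of the resulting Blaschke products has error at most $\prod_j(1+\epsilon_j)-1<\epsilon$. Its degree is at most
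$$(1+\theta)M(\beta+\theta)\,n+O_{\beta,\theta,\epsilon}(w\log w).$$
Perturb the zeros as before, let $n\to\infty$, and then let $\theta\to0$. ∎

The first row of Table 1 follows from the same two arguments. The function $e^\beta\operatorname{sech}u$ dominates $\operatorname{sech}(u-\lambda)$ for $|\lambda|\le\beta$. Conversely, testing one repeated eigenvalue at $\pm u$ gives $m/n\ge\cosh u/\cosh(u-\beta)-o(1)$, and this ratio tends to $e^\beta$ as $u\to\infty$.
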